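# Tight Additive Approximation of an Influence Provider's Regret with Bounded Overlap Components

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A host that divides billboards among advertisers incurs regret both when it misses a demand and when it exceeds one. Zhang et al. (SIGMOD 2021) formalized this problem as MROAM and showed that it has no constant-factor approximation unless P = NP. We determine how closely the minimum regret can be approached *additively* when shared audiences link the billboards into components of size at most $c$, for every fixed $c\ge 20$.

Let $D$ be the largest demand, and let $\Lambda$ be its price at the highest rate that any advertiser pays. If partial delivery is paid pro rata, a deterministic polynomial-time algorithm comes within $O(\sqrt{\log D})\,\Lambda$ of the minimum regret. If a missed demand carries a further penalty, it comes within $O(\log D)\,\Lambda$. These errors are totals over all advertisers and do not depend on how many there are. Both are optimal up to constant factors unless P = NP.

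For short trips in the plane and bounded billboard density, components can be arbitrarily large, and the algorithm loses only a further $\varepsilon$ fraction of the total payment. Some restriction on overlap is necessary: in general, an error linear in the number of advertisers is NP-hard to avoid.

**KEYWORDS:** Outdoor Advertising, Regret Minimization, Additive Approximation, Discrepancy

## 1 INTRODUCTION

In Out-of-Home (OOH) advertising, each advertiser asks a host to reach a given number of people and commits to a payment. The MROAM problem of Zhang et al. [22] asks for disjoint sets of billboards, one per advertiser, that minimize lost payments plus the value of influence given away. They prove that it is NP-hard to decide whether zero regret is possible, even if no two billboards share an audience. They therefore turn to heuristics and to a dual objective. How close an efficient algorithm can come to the minimum regret itself was left open.

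**Our Observation.** That hardness proof separates zero regret from positive regret. It is consistent with an algorithm whose error over the entire market equals the value of a few contracts. Such an algorithm could not afford to overshoot each demand by even a small fixed fraction of a billboard. It would also have to treat overlap exactly, because overlap can either help or hurt.

**Example 1.** *Billboards $o_1,o_2,o_3$ each reach five trajectories. The first two share two trajectories, and $o_3$ shares none. Suppose that regret is the total distance between demands and delivered influences. Table 1 shows that the host must use the overlap for one pair of demands and avoid it for another.*

**Table 1: Regret of Two Strategies**

| Demands | $\{o_1,o_2\},\{o_3\}$ | $\{o_1,o_3\},\{o_2\}$ |
|---|---|---|
| $(8,5)$ | 0 | 2 |
| $(10,5)$ | 2 | 0 |

**Our Problem.** We seek the least additive error achievable in polynomial time. The error is measured in units of $\Lambda$, which is the largest payment when payments are proportional to demands. The answer depends on the *overlap graph*, which joins billboards that share a trajectory. It also depends on the penalty ratio $\gamma$ of [22], where $\gamma=1$ means pro rata payment and $\gamma=0$ means all-or-nothing payment. Table 2 states the answer for $m$ advertisers with largest demand $D$.

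**Table 2: Optimal Error in Units of $\Lambda$, Assuming P ≠ NP**

| Overlap graph | $\gamma=1$ | Fixed $\gamma<1$ |
|---|---|---|
| Components of size at most $c$, for fixed $c\ge20$ | $\Theta(\sqrt{\log D})$ | $\Theta(\log D)$ |
| Unrestricted | $\Theta(m)$ | $\Theta(m)$ |

**Hardness.** An even cycle of overlapping billboards can be cut into adjacent pairs in exactly two ways, so it acts as a Boolean variable. We use such variables to create mismatches between the influences on offer and those demanded. When $\gamma=1$, the host pays for the *average* mismatch. When $\gamma<1$, it pays for the *worst* shortage. This explains the two different rates.

**Our Solutions.** We solve a linear program that cuts clusters of billboards into pieces and merges them two at a time, as if influence were additive. Each variable involves only a few influence values, so the program can be rounded with very little error. We then exchange groups of pieces between advertisers until no two pieces held by the same advertiser overlap. The cost of these exchanges does not depend on the size of the market.

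**Main Contributions.** *First*, we prove the lower bounds of Table 2 (Section 4). *Second*, we give a relaxation and a deterministic rounding method for arbitrary demands, payments and billboard influences (Section 5). *Third*, we remove the remaining overlap and obtain matching upper bounds. For $\gamma=1$ and $D$ large relative to $c$, the bounds also match in $c$, at $\Theta(c\sqrt{\log D})\,\Lambda$ (Sections 6.1 and 6.2). *Finally*, we derive an additive approximation scheme for short trips in the plane with bounded billboard density (Section 6.3).

## 2 RELATED WORK

### 2.1 Regret Minimization in Advertising

Aslay et al. [3] study two-sided regret in social advertising. Under assumptions on the instance, they bound the regret of a greedy method by a fraction of the total budget. The guarantee in [22] concerns a dual objective, and its factor grows with the number of billboards. Later papers treat time slots and tags [1, 2]. For a single advertiser, P. Zhang et al. [21] exploit short trips by dividing billboards into weakly overlapping clusters. We borrow this clustering idea.

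The main difference from these works is the form of the guarantee. To our knowledge, none of them bounds the distance to the minimum regret by a quantity sublinear in the number of advertisers.

### 2.2 Additive Approximation and Discrepancy

Without overlap, MROAM resembles load balancing and bin packing. Buchem et al. [6] meet a constant number of distinct load targets up to a small fraction of the largest job *per machine*. Karmarkar and Karp [15] pack bins with additive error $O(\log^2\mathrm{OPT})$. Hoberg and Rothvoss [14] improve this to $O(\log\mathrm{OPT})$ by first packing items into containers.

Our relaxation adapts Dyckhoff's one-cut model [9]. Our rounding follows the link between packing and the discrepancy of permutations [5, 10]. It keeps each update orthogonal to the current error, a standard device in $\ell_2$ discrepancy (see [16]).

On the hardness side, a recent preprint [17] rules out every constant additive error for bin packing, and Doron-Arad [8] proves an $\Omega(\log^*\mathrm{OPT})$ integrality gap. The former uses nested intervals to force a binary choice, as does our proof for $\gamma<1$. We implement that choice with a known non-two-colorable hypergraph (see Pálvölgyi [18]). Our proof for $\gamma=1$ combines Haar functions, in the tradition of Roth [20], with reductions from gap problems to discrepancy [4, 7]. Franks [12] proves an existential $\sqrt{\log n}$ lower bound on the root-mean-square discrepancy of permutations.

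These works concern additive loads. In MROAM the influence of a billboard depends on the other billboards sold with it. Handling this dependence is the extra task of our algorithm, and exploiting it is what makes our lower bounds tight.

## 3 PROBLEM FORMULATION

### 3.1 Preliminaries

**Billboard Influence.** The input lists billboards $\mathcal U$, trajectories $\mathcal T$, and which billboards each trajectory meets. For $S\subseteq\mathcal U$, the influence $I(S)$ is the number of trajectories that meet a billboard of $S$. Two billboards are adjacent in the *overlap graph* if some trajectory meets both.

**Advertiser.** Advertiser $i\in\{1,\dots,m\}$ has a positive integer demand $d_i$ and a payment $L_i\ge0$. Demands count explicitly listed trajectories, so we regard them as written in unary. Put
$$D=\max\{2,d_1,\dots,d_m\},\qquad w=\max_i L_i/d_i,\qquad \Lambda=wD .$$

We will repeatedly use the following standard fact.

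**Fact 1.** *Take two equally long lists of nonnegative integers. Let $Z(s)$ be the number of entries at least $s$ in the first list minus that number in the second. Every pairing of the lists has total absolute difference at least $\|Z\|_1=\sum_{s\ge1}|Z(s)|$, and the sorted pairing attains this. If $Z\ge0$, the sorted pairing gives each entry of the second list a partner at least as large.*

Indeed, the difference within a pair is the number of thresholds $s$ that separate its entries. At least $|Z(s)|$ pairs are separated by $s$. In the sorted pairing exactly that many are, all in the direction given by the sign of $Z(s)$.

### 3.2 Problem Definition

**Regret Model.** For a penalty ratio $\gamma\in[0,1]$, the regret of delivering influence $p$ to advertiser $i$ is
$$r_i(p)=\begin{cases}L_i(1-\gamma p/d_i)&\text{if }p<d_i,\\ L_i(p-d_i)/d_i&\text{otherwise.}\end{cases}$$

**Definition 3.1 (MROAM [22]).** *A plan consists of disjoint sets $S_1,\dots,S_m\subseteq\mathcal U$. Its regret is $\sum_i r_i(I(S_i))$. The minimum regret is denoted by $\mathrm{OPT}$.*

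**Discussion.** Our algorithm uses only three properties of the model.

- **(P1)** If $p'\ge p$, then $r_i(p')\le r_i(p)+(L_i/d_i)(p'-p)$.
- **(P2)** If $\gamma=1$, then $|r_i(p')-r_i(p)|\le w|p'-p|$.
- **(P3)** Giving $i$ nothing costs $L_i\le\Lambda$. This is no worse than delivering more than $2d_i$.

By (P3), the empty plan always has error at most $m\Lambda$.

## 4 PROBLEM HARDNESS

**Theorem 1.** *There is an absolute constant $\eta>0$ such that it is NP-hard to distinguish $\mathrm{OPT}=0$ from each of the following, even when $L_i=d_i$ for all $i$.*

*(a) $\mathrm{OPT}\ge\eta\,c\sqrt{\log D}\,\Lambda$, for $\gamma=1$ and overlap components of size at most $c$, for any fixed $c\ge20$.*

*(b) $\mathrm{OPT}\ge\eta(1-\gamma)\log D\cdot\Lambda$, for any fixed $\gamma<1$ and overlap components of size at most 20.*

*(c) $\mathrm{OPT}\ge\eta\,m\Lambda$, for any $\gamma$ and overlap graphs of degree at most an absolute constant.*

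For (a) and (b) we reduce from 3SAT-5. A formula has $N$ clauses of three literals each, and every variable occurs in five clauses. For some constant $\delta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\delta N$ clauses [11].

### 4.1 From Interval Systems to Billboards

**Definition 4.1.** *An interval system of width $W$ consists of Boolean variables and terms. A term $(\ell,J,\beta)$ has a literal $\ell$, an integer interval $J=(a,b]$ with $0\le a\le b\le W$, and a bit $\beta$. The imbalance of an assignment $x$ at position $s\in\{1,\dots,W\}$ is*
$$Z_x(s)=\sum_{(\ell,J,\beta):\,s\in J}\bigl(\ell(x)-\beta\bigr).$$
*The system is $t$-bounded if every variable occurs in at most $10t$ terms and every interval has length at most $W/t$.*

By adding terms with empty intervals, we assume that every variable occurs at least twice. We turn a $t$-bounded system into a MROAM instance as follows.

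1. For a variable with $k$ terms, create a cycle of $2k$ billboards with edges $e_1,\dots,e_{2k}$. Odd edges stand for *true* and even edges for *false*. The variable's $h$-th term owns $e_{2h-1}$ and $e_{2h}$.
2. An edge owned by $(\ell,(a,b],\beta)$ has *value* $8W+b$ if its truth value makes $\ell$ true, and $8W+a$ otherwise.
3. For an edge of value $q$, create $10W-q\in[W,2W]$ trajectories that meet exactly its endpoints. Add private trajectories until every billboard has influence $5W$.
4. For each term, create an advertiser. Her demand and payment are $8W+b$ if $\beta=1$, and $8W+a$ otherwise.

The endpoints of an edge have joint influence equal to its value. Components have size at most $20t$, and $8W\le D=\Lambda\le9W$.

**Lemma 4.1.** *The instance has the following properties.*

*(i) If $Z_x\equiv0$ for some $x$, then $\mathrm{OPT}=0$.*

*(ii) $\mathrm{OPT}\ge\frac1{11}\min_x\|Z_x\|_1$.*

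*(iii) If $t=1$, $g>0$, and every $x$ has a position with $Z_x(s)\le-g$, then $\mathrm{OPT}\ge(1-\gamma)gW/10$.*

*Proof.* An assignment $x$ selects one edge per term, and these edges are disjoint. The number of selected values at least $8W+s$, minus the number of demands at least $8W+s$, equals $Z_x(s)$. Fact 1 gives (i).

Now take a plan with regret $R$. Since $L_i=d_i$, each advertiser's regret is at least her *deviation* $|I(S_i)-d_i|$. Call her *bad* if $S_i$ is not an edge. A set of at most one billboard has influence at most $5W$. A nonadjacent pair has influence $10W$. Three billboards span at most two edges, so three or more have influence at least $11W$. Every bad advertiser therefore deviates by at least $W$. If there are $u$ of them, then $R\ge uW$.

The two edges of a term intersect, so the other advertisers hold edges of distinct terms. Hence exactly $u$ terms are vacant. A cycle with no vacant term is perfectly matched and determines a truth value. Give the at most $u$ remaining variables arbitrary values, and call the resulting assignment $x$.

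Repair the plan by moving each advertiser who is not bad to the selected edge of the term whose edge she holds. Give the selected edges of the vacant terms to the bad advertisers. At most $10tu$ advertisers change their sets. A bad advertiser now deviates by at most $W$, which is no more than before. Any other deviation grows by at most $W/t$. By Fact 1,
$$\|Z_x\|_1\le R+10uW\le11R,$$
which proves (ii).

In case (iii), the repaired plan leaves at least $g$ advertisers below their demands. At least $g-10u$ of them were not changed, and each of these has regret at least $(1-\gamma)W$. Thus
$$R\ge uW+(1-\gamma)W\max\{0,g-10u\}\ge(1-\gamma)gW/10.\qquad\square$$

### 4.2 Pro Rata Payments

*Proof of Theorem 1(a).* Put $t=\lfloor c/20\rfloor$, $K=\lceil\log_2\max\{N,t\}\rceil$ and $W=2^{2K+1}$. For each level $j=K+1,\dots,2K$, do the following.

1. Divide $\{1,\dots,W\}$ into $2^j$ consecutive blocks of equal length.
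2. Make $\lfloor2^j/N\rfloor$ copies of the formula on fresh variables, and assign their clauses to distinct blocks. At least half of the blocks are used.
3. Give each clause two fresh slack variables, so that it has five literals. For its block $B$, let $z_B\in[-3,2]$ be the number of true literals minus 3. For unused blocks put $z_B=0$.
4. On the left half of a used block, place five terms with these literals and bits $1,1,1,0,0$. On its right half, place five terms with the negated literals and bits $0,0,0,1,1$. Repeat every term $t$ times.

The system is $t$-bounded and has polynomial size. Let $h_B$ be $+1$ on the left half of $B$, $-1$ on its right half, and 0 elsewhere. Then
$$Z_x=t\sum_B z_Bh_B .$$

**The Satisfiable Case.** Use a satisfying assignment in every copy. The slack variables can make every $z_B$ zero, so $\mathrm{OPT}=0$.

**The Unsatisfiable Case.** Fix any $x$. A violated clause has $z_B\ne0$, so at every level at least a $\delta/2$ fraction of the blocks have $z_B\neq0$.

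Choose $s$ uniformly from $\{1,\dots,W\}$. Let $X_j=z_Bh_B(s)$, where $B$ is the level-$j$ block containing $s$, and let $X=\sum_jX_j$. Given $B$, the earlier summands are determined, and $X_j=\pm z_B$ with equal probability. Hence
$$\mathbb E X^2=\sum_j\mathbb E X_j^2\ge\delta K/2 .$$
If $Y$ is the sum of the summands before $X_j$, then $\mathbb EY^2\le9(K-1)$, and
$$\mathbb E(Y+X_j)^4=\mathbb EY^4+6\,\mathbb E[Y^2X_j^2]+\mathbb EX_j^4\le\mathbb EY^4+486K .$$
So $\mathbb EX^4\le486K^2$. Hölder's inequality gives
$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}=\Omega(\sqrt K).$$
Since $\|Z_x\|_1=tW\,\mathbb E|X|$ and $K=\Theta(\log D)$, Lemma 4.1(ii) yields $\mathrm{OPT}=\Omega(c\sqrt{\log D})\,\Lambda$. $\square$

### 4.3 Penalized Shortfalls

*Proof of Theorem 1(b).* Put $K=\lceil\log_2N\rceil$. Consider the tree of binary words in which a word becomes a leaf as soon as it contains $K$ ones (a *1-leaf*) or $K$ zeros (a *0-leaf*). It has fewer than $4^K$ nodes. For a 1-leaf $\omega$, let $E(\omega)$ consist of the $K$ ancestors at which its path takes the letter 1. For a 0-leaf, define $E(\omega)$ in the same way with the letter 0.

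For each formula variable $v$, create a variable $x_{v,u}$ for every internal node $u$. Also create $K$ *reference variables*, with sum $Y_v$, and write $Y_{\bar v}=K-Y_v$. Reserve for $v$ one run of positions for the 1-leaves and another for the 0-leaves, both in lexicographic order. For each clause, reserve one position and create $2K$ slack variables.

We choose terms so that the imbalance is
$$Z_x=\begin{cases}
Y_v-\sum_{u\in E(\omega)}x_{v,u}&\text{at a 1-leaf }\omega\text{ of }v,\\[2pt]
\sum_{u\in E(\omega)}x_{v,u}-Y_v&\text{at a 0-leaf }\omega\text{ of }v,\\[2pt]
Y_{\ell_1}+Y_{\ell_2}+Y_{\ell_3}+(\text{sum of slacks})-3K&\text{at a clause }\ell_1\vee\ell_2\vee\ell_3.
\end{cases}$$

To add a variable $y$ on an interval $J$, use the term $(y,J,0)$. To subtract it, use $(\bar y,J,1)$. A clause position takes $5K$ terms, of which $3K$ have bit 1.

A node $u$ belongs to $E(\omega)$ exactly for the 1-leaves beginning with $u1$ and the 0-leaves beginning with $u0$. These form two intervals, so $x_{v,u}$ needs two terms. A reference variable needs two terms for the leaves and five for the clauses. The system is therefore 1-bounded. Its width lies between $N$ and $N(4^K+1)$, so it has polynomial size and $K=\Theta(\log D)$.

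**The Satisfiable Case.** Give all variables created for $v$ the truth value of $v$. Every leaf position has imbalance zero, and the slacks bring every clause position to zero. Thus $\mathrm{OPT}=0$.

**The Unsatisfiable Case.** Suppose that some $x$ has $Z_x>-K/4$ everywhere. For each $v$, walk down the tree, taking the letter $x_{v,u}$ at node $u$.

- If the walk ends at a 1-leaf, the sum over $E(\omega)$ is $K$. Then $Y_v>3K/4$, and we declare $v$ true.
- If it ends at a 0-leaf, that sum is 0. Then $Y_v<K/4$, and we declare $v$ false.

Some clause is violated. Its imbalance is less than $3K/4+2K-3K=-K/4$, a contradiction. Lemma 4.1(iii) with $g=K/4$ completes the proof. $\square$

### 4.4 Large Components

*Proof of Theorem 1(c).* This part is a routine reduction. For 3-dimensional matching with bounded occurrences, it is NP-hard to distinguish instances with a perfect matching from those in which every matching misses a constant fraction of the elements [19].

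The reduction to partition into triangles in [13] replaces each triple by a gadget with nine new vertices. Disjoint triangles that cover those nine vertices use either all three elements of the triple within the gadget or none of them, and both options are possible. A triangle packing that misses $k$ vertices therefore gives a matching that misses at most $3k$ elements. The resulting graph $(V,E)$ has bounded degree and linear size, so it inherits a constant gap.

Make each vertex a billboard and each edge a trajectory. Pad all influences to the same constant $P\ge4$. Create $|V|/3$ advertisers with $d_i=L_i=3P-3$. Two billboards reach at most $2P$ trajectories, and four reach at least $4P-6$. Hence exactly the triangles have influence $3P-3$, and every other set has regret at least 1. Since $\Lambda$ is constant, the claim follows. $\square$

## 5 A MERGE RELAXATION

Fix a partition $\mathcal C$ of $\mathcal U$ into *clusters*, and let $c$ be the largest cluster size. The *span* $\Delta\ge c$ is the largest number of billboards in or adjacent to one cluster. Define
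$$I_{\mathcal C}(S)=\sum_{C\in\mathcal C}I(S\cap C)\ \ge\ I(S),$$
and let $\mathrm{OPT}_{\mathcal C}$ be the minimum regret when $I_{\mathcal C}$ replaces $I$. If the clusters are the overlap components, then $\Delta=c$ and $\mathrm{OPT}_{\mathcal C}=\mathrm{OPT}$.

A *piece* is a nonempty subset $P$ of a cluster, and its *size* is $I(P)$. An advertiser's *load* is the total size of the pieces she holds. In this section we control loads. In Section 6 we make loads equal to true influences.

### 5.1 The Linear Program

Put $H=2D$. There are four kinds of *operations*. They produce *tokens* and issue *requests*, both with sizes in $\{1,\dots,H\}$.

1. A **split** partitions a cluster into pieces. It produces a token for each piece whose size lies in $\{1,\dots,H\}$.
2. A **merge** requests sizes $a$ and $b$, with $a+b\le H$, and produces a token of size $a+b$.
3. A **disposal** requests one size and produces nothing.
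4. A **sale** of size $s\in\{0,\dots,H\}$ to advertiser $i$ costs $r_i(s)$. It requests size $s$ if $s>0$.

Only sales have a cost, and each costs at most $2\Lambda$. The splits of one cluster form a *group*, as do the sales to one advertiser.

For an operation $j$, let $A_j(s)$ be its number of tokens of size at least $s$ minus its number of requests of size at least $s$. From now on write $Z_x(s)=\sum_jx_jA_j(s)$. The program is
$$\min\ \mathrm{cost}(x)\quad\text{s.t.}\quad Z_x(s)=0\ \ (1\le s\le H),\qquad\sum_{j\in G}x_j=1\ \text{ for each group }G,\qquad x\ge0. \tag{1}$$
Denote its value by $\mathrm{LP}$.

**Lemma 5.1.** *We have $\mathrm{LP}\le\mathrm{OPT}_{\mathcal C}$. An optimal solution with at most $2H$ fractional coordinates can be found in time $2^{O(c)}\mathrm{poly}$, where $\mathrm{poly}$ is polynomial in the input size.*

*Proof.* By (P3), some plan that is optimal for $I_{\mathcal C}$ has $I_{\mathcal C}(S_i)\le H$ for all $i$. Split each cluster by owner, with its unassigned billboards as one more piece. Merge each advertiser's tokens one at a time and sell her the result. Dispose of the other tokens. This solves (1) at cost $\mathrm{OPT}_{\mathcal C}$.

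Partitions of a cluster $C$ are represented by paths from $\emptyset$ to $C$ in the graph with an arc $X\to X\cup P$ for each nonempty $P\subseteq C\setminus X$. This graph has at most $3^c$ arcs, and $A_j$ is additive along a path. Solve (1) with one unit flow per cluster, and decompose each flow into at most $3^c$ paths. Then compute a basic optimal solution using only those splits.

Suppose this solution has $M$ fractional coordinates. Their columns are linearly independent. A group with a fractional coordinate has at least two, so these columns meet at most $H+M/2$ rows. Hence $M\le2H$. $\square$

### 5.2 Orthogonal Rounding

**Lemma 5.2.** *From this solution we can compute, in time $2^{O(c)}\mathrm{poly}$, an integer vector $y\ge0$ that satisfies the group equations and has*
$$\mathrm{cost}(y)\le\mathrm{LP}+32\Lambda,\qquad\|Z_y\|_\infty=O(c\log D),\qquad\|Z_y\|_1=O(cH\sqrt{\log D}).$$

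*Proof.* Every operation has at most $\tau=\max\{c,3\}$ tokens and requests in total. We proceed in phases.

Suppose the current vector $x$ has $M\ge16$ fractional coordinates. List the sizes of all tokens and requests of these $M$ operations in sorted order, with repetitions. Mark every $(4\tau)$-th entry. Freeze the integer coordinates, and confine each other coordinate to $[\lfloor x_j\rfloor,\lceil x_j\rceil]$. Choose a vertex $x'$ of this box subject to the following equations:

- the equations of the at most $M/2$ groups with fractional coordinates;
- $Z_{x'}(\sigma)=Z_x(\sigma)$ for each of the at most $M/4$ marked sizes $\sigma$;
- $\mathrm{cost}(x')=\mathrm{cost}(x)$;
- $\langle Z_x,\ Z_{x'}-Z_x\rangle=0$.

All are linear in $x'$ and satisfied by $x$, so such a vertex exists. It has at most $3M/4+2\le7M/8$ fractional coordinates. There are therefore $q=O(\log D)$ phases.

Fix $s$, and let $\sigma$ be the least marked size that is at least $s$. If there is none, take $\sigma=H+1$, where every $A_j$ vanishes. Then
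$$Z_{x'}(s)-Z_x(s)=\sum_j(x'_j-x_j)\bigl(A_j(s)-A_j(\sigma)\bigr).$$
The absolute value of this sum is at most the number of list entries in $[s,\sigma)$. These entries are consecutive and unmarked, so there are fewer than $4\tau$ of them.

After all phases, $\|Z_x\|_\infty\le4\tau q$. By the orthogonality equation, $\|Z_x\|_2^2\le16\tau^2Hq$. Cauchy–Schwarz then gives $\|Z_x\|_1\le4\tau H\sqrt q$.

Fewer than 16 fractional coordinates remain. In each group that has some, set one of them to 1 and the others to 0. Round the remaining ones down. This changes each $Z_x(s)$ by at most $16\tau$ and the cost by at most $32\Lambda$.

Finally, only the orthogonality equation has coefficients that depend on the value of $x$. By Cramer's rule, a phase takes the bit length $B$ of a common denominator of $x$ to at most $2B+\mathrm{poly}$. It stays polynomial over $O(\log D)$ phases. $\square$

### 5.3 Assembling the Pieces

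**Lemma 5.3.** *We can give the advertisers pairwise disjoint pieces of positive size, with loads $p_i\le H$, so that $\sum_ir_i(p_i)$ is at most*

*(a) $\mathrm{LP}+O(c\sqrt{\log D})\,\Lambda$ if $\gamma=1$;*

*(b) $\mathrm{LP}+O(c\log D)\,\Lambda$ for every $\gamma$.*

*Proof.* Make $y_j$ copies of each operation $j$. There are polynomially many, since each merge or disposal contributes $-1$ to $Z_y(1)$ and there are at most $|\mathcal U|$ pieces. Every cluster is split once. Every advertiser $i$ has one sale, of size $s_i$.

For (a), pad the shorter of the token list and the request list with dummies of size 0. Pair the lists in sorted order.

Define the parent of a token to be its paired request. The parent of a merge's request is that merge's token, and the parent of a sale's request is the sale. Every object has at most one parent, and sales have none. The descendants of the sales therefore form disjoint trees. Give advertiser $i$ the pieces in her tree.

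Each merge conserves size, so $p_i-s_i$ is the sum of (token size minus request size) over the pairs in her tree. Fact 1 gives $\sum_i|p_i-s_i|\le\|Z_y\|_1$. Now apply (P2), Lemma 5.2 and $wH=2\Lambda$.

For (b), first add $\kappa=\|Z_y\|_\infty$ dummy tokens of size $H$, and then pad the requests with zeros. The difference in counts becomes $Z_y+\kappa\in[0,2\kappa]$. By Fact 1, every token is at least as large as its request, and the differences total at most $2\kappa H$.

Form the trees as before. At most $\kappa$ of them contain a dummy token, and we give those advertisers nothing. All others have $p_i\ge s_i$, with total increase at most $2\kappa H$. By (P1) and (P3), the cost grows by at most $5\kappa\Lambda$.

In both cases, finish by taking all pieces away from any advertiser whose load exceeds $H$. By (P3), this does not increase the cost. $\square$

## 6 AN OVERLAP REMOVAL FRAMEWORK

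Two of the assigned pieces *conflict* if some trajectory meets both. A piece conflicts with at most $\Delta-1$ others. If an advertiser's pieces are conflict-free, her true influence equals her load.

Simply deleting conflicting pieces could cost a constant fraction of every contract. We instead move conflict-free groups of pieces into the places of other groups of nearly equal size.

### 6.1 Packet Exchange

Each advertiser keeps a conflict-free *settled set* of pieces and at most $\Delta$ *packets*. A packet is a nonempty conflict-free set of pieces, and its size is their total size. Her load counts both the settled set and the packets. Initially the settled sets are empty, and her packets are the classes of a greedy $\Delta$-coloring of her pieces.

An advertiser is *blocked* for a packet $Q$ if the pieces of $Q$ that conflict with her current settled set make up more than half of the size of $Q$.

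**Algorithm 1: Packet Exchange**

```
Input:  settled sets, packets, and an order (decreasing or increasing)
Output: a conflict-free set of pieces for each advertiser
1.1  while some packet exists do                           // one round
1.2     take every packet from its owner, leaving her a slot of equal size
1.3     foreach packet Q so taken, in the given order of size do
1.4        open the slot left by Q
1.5        if an open slot has an owner i who is not blocked for Q then
1.6           close that slot
1.7           settle with i the pieces of Q that have no conflict
              with her settled set
1.8           give i the rest of Q, if any, as a packet for the next round
1.9        else discard Q
1.10    cancel all slots that are still open
1.11 return the settled sets
```

### 6.2 Theoretical Analysis

**Lemma 6.1.** *Suppose that all initial loads are at most $H$. Algorithm 1 ends after at most $1+\log_2H$ rounds, and the following hold.*

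*(a) With the decreasing order, no load increases. The total decrease is at most $4\Delta H(1+\ln\Delta)$.*

*(b) With the increasing order, at most $2\Delta^2(1+\log_2H)$ loads decrease. The increases total at most $4\Delta^2H$.*

*Proof.* Settled sets stay conflict-free, and no advertiser's number of packets grows. Line 1.8 keeps at most half of a packet. In round $h=0,1,\dots$, every packet therefore has size at most $H_h=H/2^h$. Sizes are positive integers, which bounds the number of rounds.

Each piece of $Q$ conflicts with fewer than $\Delta$ settled sets. Summing over the pieces, weighted by size, shows that *at most $2\Delta$ advertisers are blocked for $Q$*.

Each step opens one slot and then either closes one or discards a packet. Within a round, the number of open slots thus equals the number of discards so far. *Immediately after a discard, every open slot belongs to a blocked advertiser.*

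For (a), a packet always enters a slot at least as large as itself. So loads do not increase. For the same reason, the total size of an advertiser's packets at least halves in each round, and it is at most $H_h$ at the start of round $h$.

Fix $s>0$ and consider the last discard in round $h$ of a packet of size at least $s$, if there is one. At that moment all open slots have size at least $s$. An advertiser owns at most $\min\{\Delta,H_h/s\}$ such slots. Hence at most $2\Delta\min\{\Delta,H_h/s\}$ packets of size at least $s$ are discarded in the round. The total discarded size in the round is at most
$$\int_0^{H_h}2\Delta\min\{\Delta,H_h/s\}\,ds=2\Delta H_h(1+\ln\Delta).$$
The total load falls by exactly the discarded size. Summing over $h$ proves (a).

For (b), a packet always enters a slot no larger than itself. An advertiser can therefore lose load only if one of her slots is cancelled. After the last discard of a round, at most $2\Delta\cdot\Delta$ slots are open. So at most $2\Delta^2$ slots are cancelled per round.

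In each round, the packets and the slots have the same total size. The total gain on closed slots thus equals the cancelled size minus the discarded size, which is at most $2\Delta^2H_h$. Summing over $h$ proves (b). $\square$

**Theorem 2.** *Given any MROAM instance and a clustering $\mathcal C$ with cluster size at most $c$ and span $\Delta$, a deterministic algorithm running in time $2^{O(c)}\mathrm{poly}$ finds a plan whose true regret is at most*

*(a) $\mathrm{OPT}_{\mathcal C}+O\bigl(c\sqrt{\log D}+\Delta\log(2\Delta)\bigr)\Lambda$ if $\gamma=1$;*

*(b) $\mathrm{OPT}_{\mathcal C}+O(\Delta^2\log D)\,\Lambda$ for every $\gamma\in[0,1]$.*

*Proof.* For (a), apply Lemma 5.3(a) and run Algorithm 1 in decreasing order. By (P2) and Lemma 6.1(a), the cost grows by at most $8\Delta(1+\ln\Delta)\Lambda$.

For (b), apply Lemma 5.3(b) and run Algorithm 1 in increasing order. Give nothing to the advertisers whose loads decreased. By (P1), (P3) and Lemma 6.1(b), the cost grows by at most $\bigl(8\Delta^2+2\Delta^2(1+\log_2H)\bigr)\Lambda$.

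Let $S_i$ be the union of the final pieces of advertiser $i$. These sets are disjoint, and $I(S_i)$ equals her load. The bounds follow from $\mathrm{LP}\le\mathrm{OPT}_{\mathcal C}$ and $c\le\Delta$. $\square$

Taking the overlap components as clusters and applying Theorem 1 gives our main result.

**Corollary 1.** *If every overlap component has at most $c$ billboards, MROAM can be solved in time $2^{O(c)}\mathrm{poly}$ with additive error $O(c\sqrt{\log D}+c\log c)\,\Lambda$ for $\gamma=1$, and $O(c^2\log D)\,\Lambda$ for every $\gamma$.*

*Unless P = NP, for each fixed $c\ge20$ the optimal polynomial-time error is $\Theta(\sqrt{\log D})\,\Lambda$ when $\gamma=1$, and $\Theta(\log D)\,\Lambda$ for each fixed $\gamma<1$.*

Theorem 2 is also useful when components are large. With singleton clusters and an overlap graph of bounded degree, it competes with every plan in which no advertiser holds two overlapping billboards. In such graphs, the linear hardness of Theorem 1(c) therefore comes entirely from plans that use overlap.

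### 6.3 Short Trips in the Plane

In [22], a trajectory meets a billboard when it passes within distance $\lambda$ of it. If trajectories have diameter at most $\rho-2\lambda$, then adjacent billboards are within distance $\rho$ of each other. The overlap graph may still be connected.

**Corollary 2.** *Suppose that billboards are given as points in the plane, adjacent billboards are within distance $\rho$, and every axis-parallel square of side $\rho$ contains at most $\mu$ billboards. For every $\gamma$ and every $\varepsilon\in(0,1)$, we can find in time $2^{O(\mu/\varepsilon^2)}\mathrm{poly}$ a plan with regret at most*
$$\mathrm{OPT}+\varepsilon\sum_iL_i+O(\mu^2\varepsilon^{-4}\log D)\,\Lambda .$$

*Proof.* We use the standard shifted-grid argument. Put $k=\lceil6/\varepsilon\rceil$. For $j=0,\dots,k-1$, let $\mathcal C_j$ be the clustering by half-open grid cells of side $k\rho$, shifted by $(j\rho,j\rho)$. Its cluster size and span are at most $(k+2)^2\mu$.

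The billboards met by one trajectory are separated by a vertical grid line for at most one $j$, and by a horizontal line for at most one $j$. Over all $k$ shifts, the trajectory is therefore counted at most three extra times. Hence, for every set $S$,
$$\sum_j\bigl(I_{\mathcal C_j}(S)-I(S)\bigr)\le3I(S).$$

By (P3), some optimal plan has $I(S_i)\le2d_i$ for all $i$. Applying (P1) to this plan and averaging over $j$ gives a shift with
$$\mathrm{OPT}_{\mathcal C_j}\le\mathrm{OPT}+\frac6k\sum_iL_i .$$
Run the algorithm of Theorem 2(b) for every shift and keep the best plan. $\square$

## 7 CONCLUSION

When overlap components have bounded size, an influence provider can minimize its regret up to an error that does not depend on the number of advertisers. For every fixed component bound $c\ge20$, the best polynomial-time error is $\Theta(\sqrt{\log D})\,\Lambda$ under pro rata payment and $\Theta(\log D)\,\Lambda$ under any fixed shortfall penalty, unless P = NP. The penalty ratio thus changes the approximability of the problem.

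Our lower bounds use overlap, and we do not determine the optimal error for $c<20$, including the overlap-free case. The dependence on $c$ for $\gamma<1$ is also open. The results are theoretical: the running time is exponential in the cluster size, and we make no claim that the datasets of [22] have small components.
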